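# A SHORT PROOF OF THE ORACLE PROPERTY OF THE SPLIT-AND-CONQUER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Summary.** Why is no efficiency lost when penalized regressions on $K$ pieces of a dataset are merged by a vote and a weighted average? We give a short, elementary proof of the oracle theorem of Chen and Xie (2014). Its key is a two-line observation: if a Newton step from a constrained maximizer stays inside the convex constraint set, then the step is zero. Applied to a ball, this gives the oracle property. Applied to a cube, it gives sign consistency. No fixed point theorem or second-order analysis of the penalty is needed, and the original conclusions and growth rates for $K$ and the sparsity are retained. The original statements omit some hypotheses and are false as written. We supply these hypotheses and give counterexamples.

**Key Words** Distributed computing, Generalized linear models, Newton step, Oracle property, Penalized regression

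## 1. Introduction

Let $y_1,\dots,y_n$ be independent responses with densities

$$h(y_i)\exp[\{y_i\theta_i-b(\theta_i)\}/\phi],\qquad \theta_i=x_i^T\beta, \tag{1}$$

in a regular exponential family with $b''>0$. The design $X=(x_1,\dots,x_n)^T$ is fixed, and the true parameter $\beta^0\in\mathbb R^p$ has $s\ge1$ nonzero entries. Chen and Xie (2014) divide the data into $K$ subsets, fit a penalized regression to each, and combine the fits. Their main result, Theorem 2, says that the combination is asymptotically as efficient as a fit to all the data. Their Theorem 1 gives sign consistency. (We refer throughout to the manuscript version of their paper.)

Their proofs follow Fan and Lv (2011) and use two different existence arguments. One is Miranda's theorem, and the other is a second-order expansion of the penalized likelihood on a sphere. Both then invoke Fan and Lv's characterization of local maximizers and approximate the estimated weight matrices. We replace these steps by two short deterministic lemmas, which serve both theorems.

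We know of no other proof in this generality. Lin and Xi (2011) treat the same weighted average without a penalty. Lee et al. (2015), Battey et al. (2015) and Tang et al. (2016) combine debiased estimators instead. See Chen et al. (2021) for a review.

Several ingredients are borrowed. Optimizing on the true support and then checking the other scores is the witness method of Wainwright (2009), Fan and Lv (2011) and Loh and Wainwright (2017). Ghosh et al. (2026) optimize over the same cube as we do, for a single dataset. Newton-type maps are used with Miranda's theorem by Fan and Lv (2011), and with Brouwer's theorem by Ravikumar et al. (2011). We use instead the classical variational inequality at a constrained maximum (cf. Hartman and Stampacchia, 1966). Viewing the weighted average as the root of a linear equation goes back to Lin and Xi (2011).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 contains the counterexamples, and Section 5 some comments. The proofs are in the Appendix.

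## 2. The split-and-conquer estimator

Take the support of $\beta^0$ to be $\mathcal A=\{1,\dots,s\}$, with complement $\bar{\mathcal A}$, and put $\beta_*=\min_{j\le s}|\beta_j^0|$. Subset $k$ has data $(y_k,X_k)$ and size $n_k\asymp n/K$. All order symbols are uniform in $k$.

The penalty $\rho(t;\lambda)$ is nondecreasing, concave and continuously differentiable in $t\ge0$, with $\rho(0;\lambda)=0$ and $\rho'(0+;\lambda)>0$. As in the original proofs, a subset estimator $\hat\beta_k$ is a local maximizer of

$$Q_k(\beta)=y_k^TX_k\beta-\mathbf 1^Tb(X_k\beta)-n_k\sum_{j=1}^p\rho(|\beta_j|;\lambda_k).$$

Write $\mu(\theta)=(b'(\theta_i))_i$ and $\Sigma(\theta)=\operatorname{diag}(b''(\theta_i))$. Given $w\in[0,K)$, let $\hat{\mathcal A}$ be the set of $j$ such that $\hat\beta_{k,j}\ne0$ for more than $w$ values of $k$. The combined estimator vanishes outside $\hat{\mathcal A}$, and

$$\hat\beta^{(c)}_{\hat{\mathcal A}}=\Big(\sum_k\hat H_k\Big)^{-1}\sum_k\hat H_k\hat\beta_{k,\hat{\mathcal A}},\qquad \hat H_k=X_{k,\hat{\mathcal A}}^T\Sigma(X_k\hat\beta_k)X_{k,\hat{\mathcal A}}. \tag{2}$$

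With $\theta_k^0=X_k\beta^0$, the scores and information matrices at the truth are

$$\xi_k=X_k^T\{y_k-\mu(\theta_k^0)\},\qquad H_k=X_{k,\mathcal A}^T\Sigma(\theta_k^0)X_{k,\mathcal A},\qquad F_k=X_{k,\bar{\mathcal A}}^T\Sigma(\theta_k^0)X_{k,\mathcal A}.$$

The sums $\xi=\sum_k\xi_{k,\mathcal A}$ and $B=\sum_kH_k$ do not depend on the split. The penalty enters through the slopes

$$a_k=\rho'(0+;\lambda_k),\qquad \eta_k=\rho'(\beta_*/2;\lambda_k),\qquad a=\min_ka_k,\qquad \eta=\max_k\eta_k.$$

## 3. Theoretical results

Let $x_{k,j}$ be column $j$ of $X_k$, and let $\mathcal N_0=\{\delta\in\mathbb R^s:\|\delta-\beta^0_{\mathcal A}\|_\infty\le\beta_*/2\}$. We assume throughout that

$$\|\nabla^2\{x_{k,j}^T\mu(X_{k,\mathcal A}\delta)\}\|_2\le Ln_k\qquad(\delta\in\mathcal N_0,\ j\le p). \tag{S}$$

This is the last line of Chen and Xie's Conditions A1 and A4 in the form their proofs use, that is, for all columns and for eigenvalues of either sign.

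Their proofs also use a tail bound for individual scores. We say that $\mathrm T(J,t)$ holds if, for a fixed constant $C_1$,

$$\mathrm P(|\xi_{k,j}|>C_1t/K)\le2e^{-t^2/(nK)}\qquad(j\in J,\ k\le K).$$

This follows from the usual response assumptions. If the errors $\varepsilon_i=y_i-\mathrm Ey_i$ satisfy $\mathrm E|\varepsilon_i|^l\le l!\,v_0M_0^{l-2}/2$ for all $l\ge2$, Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.11) gives

$$\mathrm P(|\xi_{k,j}|>x)\le2\exp\{-x^2/(2v_0\|x_{k,j}\|_2^2+2M_0\|x_{k,j}\|_\infty x)\}.$$

For Gaussian or bounded responses the same bound holds with $M_0=0$ and a suitable $v_0$ (Hoeffding, 1963). Thus $\mathrm T(J,t)$ holds for large $C_1$ whenever $\|x_{k,j}\|_2^2=O(n_k)$ and $M_0\|x_{k,j}\|_\infty t=O(n)$.

Below, conditions labelled A are taken from the original statements, and those labelled B supply the omitted lower bounds. The letter $M$ denotes a sufficiently large constant, depending only on $\phi$ and the constants in the other assumptions.

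### 3.1. Sign consistency

Let $b_{s,K}$, $u$ and $v$ be positive sequences, and let $\alpha\in[0,1/2]$ and $C_0\in(0,1)$.

**A(I)** The design and penalty satisfy

$$\|H_k^{-1}\|_\infty=O(b_{s,K}/n_k),\qquad \|B^{-1}\|_\infty=O(b_{s,K}/n),\qquad \|F_kH_k^{-1}\|_\infty=O(n_k^\alpha),$$

$$\eta_k\|F_kH_k^{-1}\|_\infty\le C_0a_k,\qquad b_{s,K}(\eta+v/n+s\beta_*^2)=o(\beta_*).$$

**B(I)** $\ a\ge M\{u/n+(n/K)^\alpha(v/n+s\beta_*^2)\}$.

The original proof shows that the expression in braces is $o(1)$ and then neglects it against $a_k$. Condition B(I) is what that step requires.

**THEOREM 1.** *Assume A(I), B(I), $\mathrm T(\mathcal A,v)$ and $\mathrm T(\bar{\mathcal A},u)$. For large $n$, with probability at least*

$$1-2Kse^{-v^2/(nK)}-2K(p-s)e^{-u^2/(nK)}, \tag{3}$$

*there are local maximizers $\hat\beta_1,\dots,\hat\beta_K$ for which $\hat\beta^{(c)}_{\bar{\mathcal A}}=0$ and $\|\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A}\|_\infty\le\beta_*/2$. In particular, $\operatorname{sgn}(\hat\beta^{(c)})=\operatorname{sgn}(\beta^0)$.*

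### 3.2. Oracle property

Write $\|F\|_{2,\infty}=\max_{\|z\|_2=1}\|Fz\|_\infty$, and let $u$ be a positive sequence with $pKe^{-u^2/(nK)}\to0$.

**A(II)** For some $c>0$,

$$\lambda_{\min}(H_k)\ge cn_k,\qquad \|F_k\|_{2,\infty}\le Ln_k,\qquad \eta=O(n^{-1/2}),\qquad \beta_*/\sqrt{Ks/n}\to\infty.$$

**A(III)** $\ \max_i\mathrm E|\varepsilon_i|^3=O(1)$ and $\sum_i(x_{i,\mathcal A}^TB^{-1}x_{i,\mathcal A})^{3/2}\to0$.

**B(II)** $\ a/\sqrt{Ks/n}\to\infty$, $\ a\ge Mu/n$, and $\ \beta_*\ge M\sqrt{K\log K/n}$.

The original proof uses the bounds on $a$ when it neglects $u/n+\sqrt{Ks/n}$ against $a_k$. The bound on $\beta_*$ allows all $K$ fits to succeed together, and Example 2 shows that it is sharp up to the value of $M$. It follows from A(II) when $\log K=O(s)$, in particular for bounded $K$.

For SCAD and MCP, the bound on $\beta_*$ is no additional restriction for any $K$. These penalties satisfy $\rho'(t;\lambda)\ge\rho'(0+;\lambda)-\kappa_0t$ for a constant $\kappa_0$. Hence $\kappa_0\beta_*/2\ge a-\eta\sim a$, while $u/n\ge\sqrt{K\log K/n}$ for large $n$.

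**THEOREM 2.** *Assume A(II), B(II), $\mathrm T(\bar{\mathcal A},u)$ and $Ks=o(\sqrt n)$. There are estimators $\hat\beta_1,\dots,\hat\beta_K$, which with probability tending to one are all local maximizers, such that the following hold for every $w\in[0,K)$.*

*(i) $\mathrm P(\hat\beta^{(c)}_{\bar{\mathcal A}}=0)\to1$ and $\|\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A}\|_2=O_p(\sqrt{s/n})$.*

*(ii) Assume also A(III), $K^{2/3}s=o(n^{1/3})$ and $\eta=o\{(sn)^{-1/2}\}$. For $q\times s$ matrices $D$ with $DD^T\to G$, a fixed positive definite matrix,*

$$DB^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{\ \mathrm D\ }N(0,\phi G).$$

## 4. Counterexamples

The B conditions cannot simply be deleted. Take the Gaussian linear model with $\phi=1$, $p=2$, $\beta^0=(\beta_*,0)^T$, $n_k=m$ and $X_k^TX_k=mI_2$. Let $\rho'(t;\lambda)=\lambda(1-t/\lambda^2)_+$ with $\lambda<1$. This penalty belongs to Chen and Xie's class (PC).

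Put $Z_k=X_k^Ty_k/m\sim N(\beta^0,I_2/m)$. Up to a constant, $Q_k/m$ is the sum over $j$ of $-(\beta_j-Z_{k,j})^2/2-\rho(|\beta_j|;\lambda)$. Each summand has positive second derivative where $0<|\beta_j|<\lambda^2$. So at every local maximizer,

$$\text{either }\ \hat\beta_{k,j}=0\text{ and }|Z_{k,j}|\le\lambda,\qquad\text{or }\ \hat\beta_{k,j}=Z_{k,j}\text{ and }|Z_{k,j}|\ge\lambda^2. \tag{4}$$

**Example 1 (the penalty needs a lower bound).** Let $K=1$, $\beta_*=n^{-1/4}$ and $\lambda=1/n$. The hypotheses of both original theorems hold, with $b_{s,K}=\log n$, $\alpha=0$ and $u=v=n^{0.6}$. Yet (4) gives $\mathrm P(\hat\beta_2^{(c)}=0)\le\mathrm P(|Z_{1,2}|\le1/n)\to0$.

**Example 2 (the signal needs the factor $\log K$).** Let $K=\lfloor\sqrt m\rfloor$, $t=\sqrt{\log K}$, $\beta_*=t/\sqrt m$ and $\lambda^2=\beta_*/2$. All hypotheses of the original Theorem 2 hold. So do our tail bound and both bounds on $a$, with $u=\sqrt{nK}\log n$.

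By (4), for any local maximizers and any $w$, $\hat\beta_1^{(c)}$ is at most the average $\bar W$ of the variables $W_k=Z_{k,1}\mathbf 1(Z_{k,1}\ge\beta_*/2)$. The $W_k$ are independent and $|W_k-\beta_*|\le2|Z_{k,1}-\beta_*|$. Thus $\sqrt n(\bar W-\beta_*)$ has variance at most 4. With $\Phi$ the standard normal distribution function, its mean is

$$\sqrt K\{\Phi'(t/2)-t\Phi(-t/2)\}\sim-\sqrt K\,\Phi'(t/2)=-K^{3/8}/\sqrt{2\pi}.$$

Hence $\sqrt n(\hat\beta_1^{(c)}-\beta_*)\to-\infty$ in probability. Both (i) and (ii) fail at $\beta_*=\sqrt{K\log K/n}$.

## 5. Discussions

The proof of (ii) shows more, namely that

$$\|B^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})-B^{-1/2}\xi\|_2=o_p(1). \tag{5}$$

If the assumptions also hold for the unsplit fit $\hat\beta^{(a)}$, subtraction gives $\|B^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\hat\beta^{(a)}_{\mathcal A})\|_2=o_p(1)$. The two estimators are therefore close to each other, besides having the same limit law.

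We never use the trace condition in the original A4, or the bounds on the concavity of the penalty in A3 and A5. When the latter are imposed, the restricted objective is strictly concave on the cube or ball in which Chen and Xie locate their estimator. Whenever ours lies in that set, the two coincide, and the local maximum in Lemma 1 is strict.

The original proof of Theorem 2 controls each subset with probability $1-O(\tau^{-2})$, where $\tau$ is a large constant. This does not control all subsets when $K\to\infty$. Step 1 in Section 6.3 fills that gap. For bounded $K$, its conclusion follows at once from Markov's inequality.

## 6. Appendix

### 6.1. Two lemmas

Under either A(I) or A(II), $H_k$ is positive definite. For $\delta=\beta^0_{\mathcal A}+d\in\mathcal N_0$, Taylor's theorem and (S) give

$$S_k(\delta):=X_k^T\{y_k-\mu(X_{k,\mathcal A}\delta)\}=\xi_k-\begin{pmatrix}H_k\\F_k\end{pmatrix}d-R_k(d),\qquad\|R_k(d)\|_\infty\le Ln_k\|d\|_2^2. \tag{6}$$

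Let $f_k(\delta)=Q_k(\delta,0)$. On $\mathcal N_0$ every $|\delta_j|\ge\beta_*/2$, so the penalty is differentiable there, with slopes at most $\eta_k$ in absolute value. By (6), the Newton map $T_k(\delta)=\delta+H_k^{-1}\nabla f_k(\delta)$ satisfies

$$T_k(\delta)-\beta^0_{\mathcal A}=H_k^{-1}\{\xi_{k,\mathcal A}-e_k(d)\},\qquad\|e_k(d)\|_\infty\le n_k(\eta_k+L\|d\|_2^2). \tag{7}$$

Given a nonempty compact convex set $\mathcal C\subset\mathcal N_0$, let $\delta_k=\beta^0_{\mathcal A}+d_k$ maximize $f_k$ over $\mathcal C$, with ties broken lexicographically. Put $\hat\beta_k=(\delta_k,0)$ and $\Delta=\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A}$.

**Lemma 1.** *If $T_k(\delta_k)$ is in the interior of $\mathcal C$, then $T_k(\delta_k)=\delta_k$. If also $\|S_{k,\bar{\mathcal A}}(\delta_k)\|_\infty<n_ka_k$, then $\hat\beta_k$ is a local maximizer of $Q_k$ in $\mathbb R^p$.*

*Proof.* Let $g=\nabla f_k(\delta_k)$. The segment from $\delta_k$ to $\delta_k+H_k^{-1}g$ lies in $\mathcal C$, so maximality gives $g^TH_k^{-1}g\le0$. Thus $g=0$, and $\delta_k=T_k(\delta_k)$ is interior.

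By concavity of the log-likelihood,

$$Q_k(\delta,\gamma)\le f_k(\delta)+\sum_{j\in\bar{\mathcal A}}\{|S_{k,j}(\delta)|\,|\gamma_j|-n_k\rho(|\gamma_j|;\lambda_k)\}.$$

For $(\delta,\gamma)$ near $(\delta_k,0)$, the first term is at most $f_k(\delta_k)$. Each summand with $\gamma_j\neq0$ is negative, because $S_k$ is continuous and $\rho(t;\lambda_k)/t\to a_k$ as $t\downarrow0$. ∎

**Lemma 2.** *If $T_k(\delta_k)=\delta_k$ for all $k$, then $\hat\beta^{(c)}_{\bar{\mathcal A}}=0$ and*

$$\|B\Delta-\xi\|_\infty\le n\eta+L\sum_kn_k\big(2\|d_k\|_2^2+\|d_k\|_2\|\Delta\|_2\big).$$

*Proof.* Variables in $\mathcal A$ receive $K$ votes and the others none, so $\hat{\mathcal A}=\mathcal A$. Each $\hat H_k$ is positive definite, since $b''>0$ and $X_{k,\mathcal A}$ has full column rank. Definition (2) says that $\sum_k\hat H_k(\Delta-d_k)=0$, and (7) says that $H_kd_k=\xi_{k,\mathcal A}-e_k(d_k)$. Therefore

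$$B\Delta-\xi=\sum_k\{(\hat H_k-H_k)(d_k-\Delta)-e_k(d_k)\}.$$

Row $j$ of $\hat H_k-H_k$ is the increment of $\nabla\{x_{k,j}^T\mu(X_{k,\mathcal A}\delta)\}$ from $\beta^0_{\mathcal A}$ to $\delta_k$. By (S), its Euclidean norm is at most $Ln_k\|d_k\|_2$. Together with the bound in (7), this proves the claim. ∎

### 6.2. Proof of Theorem 1

Take $\mathcal C=\mathcal N_0$, so that $\|d_k\|_2^2\le s\beta_*^2$, and put $\omega=v/n+s\beta_*^2$. With probability at least (3), every $k$ satisfies $\|\xi_{k,\mathcal A}\|_\infty\le C_1v/K$ and $\|\xi_{k,\bar{\mathcal A}}\|_\infty\le C_1u/K$. On this event,

$$\|\xi_{k,\mathcal A}-e_k(d_k)\|_\infty\le n_k\{\eta_k+O(\omega)\}.$$

By (7) and A(I), $\|T_k(\delta_k)-\beta^0_{\mathcal A}\|_\infty=o(\beta_*)$. Lemma 1 then gives $d_k=H_k^{-1}\{\xi_{k,\mathcal A}-e_k(d_k)\}$. Substituting in (6) and using A(I) and B(I),

$$n_k^{-1}\|S_{k,\bar{\mathcal A}}(\delta_k)\|_\infty\le C_0a_k+O\{u/n+(n/K)^\alpha\omega\}\le\{C_0+O(1/M)\}a_k<a_k.$$

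So every $\hat\beta_k$ is a local maximizer. Finally, Lemma 2 gives $\hat\beta^{(c)}_{\bar{\mathcal A}}=0$ and

$$\|\Delta\|_\infty\le O(b_{s,K})(\eta+\omega+s\beta_*\|\Delta\|_\infty)=o(\beta_*)+o(1)\|\Delta\|_\infty.$$

Hence $\|\Delta\|_\infty=o(\beta_*)$. ∎

### 6.3. Proof of Theorem 2

We may assume $c\le1\le L$. Take $\mathcal C\subset\mathcal N_0$ to be the closed Euclidean ball about $\beta^0_{\mathcal A}$ of radius

$$r=\frac{c}{4L}\min\{\beta_*,\,a,\,s^{-1/2}\}.$$

By A(II), B(II) and $Ks=o(\sqrt n)$, for large $n$,

$$r/\sqrt{Ks/n}\to\infty,\qquad r\ge\frac{cM}{4L}\sqrt{K\log K/n}. \tag{8}$$

Put $\zeta_k=H_k^{-1}\xi_{k,\mathcal A}$. Since $\operatorname{var}(\xi_{k,\mathcal A})=\phi H_k$ and $\operatorname{var}(\xi)=\phi B$,

$$\mathrm E\|\zeta_k\|_2^2\le\phi s/(cn_k),\qquad\mathrm E\|B^{-1}\xi\|_2^2\le\phi s/(cn). \tag{9}$$

**Step 1: $\max_k\|\zeta_k\|_2\le r/2$ with probability tending to one.** Let $\|t\|_2\le r$. The moment generating function of (1), together with (6) and $L\sqrt s\,r\le c/4$, gives

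$$\phi\log\mathrm Ee^{t^T\xi_{k,\mathcal A}/\phi}=\int_0^1t^T\{xH_kt+R_{k,\mathcal A}(xt)\}\,dx\le\tfrac12t^TH_kt+Ln_k\sqrt s\,\|t\|_2^3\le t^TH_kt.$$

For a unit vector $z$, choose $t=(cn_kr/8)H_k^{-1}z$. Then $\|t\|_2\le r$ and $t^TH_kt\le cn_kr^2/64$, so Markov's inequality gives

$$\mathrm P(z^T\zeta_k>r/4)\le\exp\{-cn_kr^2/(64\phi)\}.$$

The unit sphere has a $1/2$-net of at most $5^s$ points (Vershynin, 2012, Lemma 5.2), and $\|\zeta_k\|_2\le2\max_zz^T\zeta_k$ over this net. Hence, by (8) with $M$ large,

$$\mathrm P\big(\max_k\|\zeta_k\|_2>r/2\big)\le\sum_k5^s\exp\{-cn_kr^2/(64\phi)\}\to0. \tag{10}$$

By $\mathrm T(\bar{\mathcal A},u)$, we also have $\max_k\|\xi_{k,\bar{\mathcal A}}\|_\infty\le C_1u/K$ with probability tending to one. We work on the event where both bounds hold.

**Step 2: the subset estimators.** By (7) and (8),

$$\|T_k(\delta_k)-\beta^0_{\mathcal A}\|_2\le\|\zeta_k\|_2+\sqrt s\,\eta/c+\|d_k\|_2/4\le r/2+o(r)+r/4<r. \tag{11}$$

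By (6) and B(II),

$$n_k^{-1}\|S_{k,\bar{\mathcal A}}(\delta_k)\|_\infty\le O(u/n)+Lr+Lr^2\le O(a/M)+a/2<a_k.$$

By Lemma 1, every $\hat\beta_k$ is a local maximizer and $T_k(\delta_k)=\delta_k$. The left side of (11) is therefore $\|d_k\|_2$, so $\|d_k\|_2\le\frac43(\|\zeta_k\|_2+\sqrt s\,\eta/c)$. With (9), this gives

$$\sum_kn_k\|d_k\|_2^2=O_p(Ks).$$

**Step 3: the combination.** Lemma 2 gives $\hat\beta^{(c)}_{\bar{\mathcal A}}=0$ and, by the Cauchy–Schwarz inequality,

$$\|B\Delta-\xi\|_2\le n\sqrt s\,\eta+O_p(Ks^{3/2})+O_p(s\sqrt{nK})\|\Delta\|_2. \tag{12}$$

Since $\lambda_{\min}(B)\ge cn$ and $Ks=o(\sqrt n)$,

$$\|\Delta\|_2\le\|B^{-1}\xi\|_2+\sqrt s\,\eta/c+o_p(\sqrt{s/n})+o_p(1)\|\Delta\|_2. \tag{13}$$

Part (i) now follows from (9).

Under the assumptions of (ii), substituting (i) in (12) gives

$$\|B\Delta-\xi\|_2\le n\sqrt s\,\eta+O_p(Ks^{3/2})=o_p(\sqrt n),$$

which proves (5). It remains to find the limit of $DB^{-1/2}\xi$. For fixed nonzero $z\in\mathbb R^q$, the variable $z^TDB^{-1/2}\xi$ is the sum of the independent centered terms $z^TDB^{-1/2}x_{i,\mathcal A}\varepsilon_i$. Its variance tends to $\phi z^TGz$. By A(III), the third absolute moments of the terms sum to at most

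$$\|D^Tz\|_2^3\,\max_i\mathrm E|\varepsilon_i|^3\sum_i(x_{i,\mathcal A}^TB^{-1}x_{i,\mathcal A})^{3/2}\to0.$$

Lyapunov's theorem and the Cramér–Wold device give (ii). ∎

*Remark.* Chen and Xie write $O(\sqrt{s/n})$ in statement (i) and obtain $O_p(\sqrt{s/n})$ in its proof. When $s\to\infty$, the bound also holds with a fixed constant and probability tending to one. To see this, apply the inequality in (10) to the whole sample, with $r$ replaced by a large multiple of $\sqrt{s/n}$, and use (13).
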